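# Saddle Points Can Attract the Truncated Three-Term HS Method: A Sharp Threshold for the Wolfe Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang (2009) gave a global convergence theorem for a truncated three-term HS method that allows any strong Wolfe parameter $\sigma<1$. We ask which stationary points attract this method when its truncation constant lies in $(0,1)$. If $\sigma\le 1/2$, the local basin of every strict saddle point of a $C^2$ function has density zero, whichever Wolfe steps are taken. For every $\sigma>1/2$ this fails in the plane, where suitable strong Wolfe steps lead from an open cone to a nondegenerate saddle point. With standard Armijo backtracking (reduction factor at most $1/2$, decrease parameter below $1/2$) in dimension $n\ge3$, there is an open set of nonsingular indefinite Hessians whose saddle points attract an open set of starting points at a linear rate. For common parameter values, $\operatorname{diag}(0.1,4,-1.92)$ is such a Hessian. The cause is the third term of the direction, and one extra restart test removes the effect.

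## 1. Introduction

We are concerned with the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
where $f$ is smooth and possibly nonconvex, and with iterations $x_{k+1}=x_k+\alpha_kd_k$, $\alpha_k>0$. Write $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. For $0<\delta<1/2$ and $\delta<\sigma<1$, a Wolfe step satisfies
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k, \tag{1.2}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$
A strong Wolfe step satisfies (1.2) and
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.4}$$
The Armijo line search takes the first of $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ that satisfies (1.2), where $\bar\alpha>0$ and $0<\rho<1$.

The Hestenes–Stiefel (HS) direction [1] need not be a descent direction after an inexact line search. The three-term HS method [2] adds a multiple of $y_{k-1}$ that forces $g_k^Td_k=-\|g_k\|^2$. Cheng and Zhang [3] combined it with a truncation in the spirit of Gilbert and Nocedal [4]. For bounded level sets and Lipschitz gradients, their theorem gives $\liminf\|g_k\|=0$ with any $\sigma<1$. The third term thus appears to make the accuracy of the line search irrelevant, in contrast with Al-Baali's condition $\sigma<1/2$ for the Fletcher–Reeves method [5]. Our question is whether this term changes the kind of stationary point that the method finds.

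First-order methods are generally expected to avoid strict saddle points. Avoidance from almost every starting point is known, under suitable step size conditions, for gradient descent [6] and for momentum methods [7, 8]. Muşat and Boumal proved it for gradient descent with a modified Armijo search [9] and with varying step sizes [10]. For the linear conjugate gradient method, growth along directions of negative curvature is exploited in [11]. The examples of non-avoidance in [12] and [9, Remark 6] use an exceptional step size, for which the iteration collapses a distant open set onto the stable manifold. We know of no earlier example of a conjugate gradient method that is attracted by the saddle point of a quadratic, or that is attracted locally in a way that survives perturbation.

We show that the method of [3], with truncation constant in $(0,1)$, has both properties. We also show that $\sigma\le1/2$ is exactly the condition under which Wolfe steps rule out local attraction. For nonquadratic functions this positive result concerns the density of the local basin. It does not assert that the global basin has measure zero.

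Section 2 establishes the threshold and the result for the Armijo line search. Section 3 verifies an explicit example.

## 2. Saddle Point Analysis

Fix $c>0$, and put
$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \theta_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$
In all runs of the method [3, (2.26)] considered below, $d_{k-1}^Ty_{k-1}>0$. The method then reads $d_0=-g_0$ and
$$d_k=\begin{cases}-g_k+\beta_k^{\rm HS}d_{k-1}-\theta_ky_{k-1},&\text{if } g_k^Ty_{k-1}\ge c\|g_k\|^2,\\ -g_k,&\text{otherwise (a restart).}\end{cases} \tag{2.1}$$
It stops if $g_k=0$. In both cases $g_k^Td_k=-\|g_k\|^2$.

We measure the length of a step by
$$\omega_k=d_k^Ty_k/\|g_k\|^2.$$
Then $\theta_{k+1}=1-1/\omega_k$. Condition (1.3) says that $\omega_k\ge1-\sigma$, and (1.4) says that $|1-\omega_k|\le\sigma$. For a quadratic function, (1.2) says that $\omega_k\le\bar\omega:=2(1-\delta)$. The direction can be rewritten as
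$$d_{k+1}=-t_kg_{k+1}-(1-t_k)g_k+\beta_{k+1}d_k, \tag{2.2}$$
where $(t_k,\beta_{k+1})=(1,0)$ at a restart, and otherwise
$$t_k=2-1/\omega_k,\qquad \beta_{k+1}=\beta^{\rm HS}_{k+1}>0. \tag{2.3}$$
So the newest gradient enters a three-term direction with the wrong sign precisely when $\omega_k<1/2$. We draw three conclusions from this.

(i) With Wolfe steps and $\sigma\le1/2$, strict saddle points repel (Theorem 2.3).

(ii) With strong Wolfe steps and $\sigma>1/2$, some do not (Theorem 2.5).

(iii) With the Armijo line search, attraction can be stable under perturbation (Theorem 2.8).

*Assumption 2.1.* The function $f$ is $C^2$ on $\mathbb R^n$, $n\ge2$, with $f(0)=0$ and $g(0)=0$. The matrix $H=\nabla^2f(0)$ has a unit eigenvector $e$ with eigenvalue $-\nu<0$.

Let $B_r$ be the closed ball of radius $r$ about $0$, and let $\varepsilon(r)=\max_{B_r}\|\nabla^2f-H\|$. Then $\varepsilon(r)\to0$ as $r\to0$, and
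$$\|g(x)-Hx\|\le\varepsilon(\|x\|)\|x\|. \tag{2.4}$$
For a given line search condition, the *local basin* $W_r$ is the set of $x_0$ from which some run stays in $B_r$ and converges to, or stops at, $0$. We call the saddle point *repelling* if $\operatorname{vol}W_r/\operatorname{vol}B_r\to0$ as $r\to0$, where vol is outer Lebesgue measure.

**Lemma 2.2.** *Let Assumption 2.1 hold. Let $d_0=-g_0$, and let (2.2) hold with $\beta_{k+1}\ge0$ and $0\le t_k\le2$. Put $v_k=e^Tx_k$. Suppose that $v_0>0$ and that*
$$\|g_k-Hx_k\|\le\nu v_k/4\quad\text{whenever } v_k\ge v_0. \tag{2.5}$$
*Then $v_k$ increases strictly, and $\|g_k\|\ge3\nu v_0/4$ for all $k$.*

*Proof.* Put $\gamma_k=-e^Tg_k$. If $v_k\ge v_0$, then (2.5) gives $\frac34\nu v_k\le\gamma_k\le\frac54\nu v_k$. In particular $e^Td_0=\gamma_0>0$.

Suppose that $v_k\ge v_0$ and $e^Td_k>0$. Then $v_{k+1}>v_k$, and (2.2) gives
$$e^Td_{k+1}\ge t_k\gamma_{k+1}+(1-t_k)\gamma_k.$$
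For $t_k\le1$ the right side is a convex combination of positive numbers. For $1<t_k\le2$ it is at least $(\frac54-\frac12t_k)\nu v_k>0$. Induction and the inequality $\|g_k\|\ge\gamma_k$ finish the proof. □

**Theorem 2.3.** *Let Assumption 2.1 hold, and apply method (2.1) with arbitrary Wolfe steps, where $\sigma\le1/2$.*

(a) *If $f$ is quadratic and $\inf_k\|g_k\|=0$, then $e^Tx_0=0$.*

(b) *Every $x_0\in W_r$ satisfies $|e^Tx_0|\le4\varepsilon(r)r/\nu$. Hence the saddle point is repelling.*

(c) *If the other $n-1$ eigenvalues of $H$ are positive, there is a fixed $R>0$ such that $e^Tx_0=o(\|x_0\|)$ as $x_0\to0$ in $W_R$.*

*Proof.* Since $\omega_k\ge1/2$, we have $0\le t_k<2$. Replacing $e$ by $-e$ if necessary, take $v_0\ge0$. By Lemma 2.2, a run with $\inf\|g_k\|=0$ cannot satisfy both $v_0>0$ and (2.5).

For a quadratic, (2.5) always holds, which gives (a). For a run in $B_r$ with $v_0>4\varepsilon(r)r/\nu$, it follows from (2.4). Thus $W_r$ lies in a slab of width $o(r)$, which gives (b).

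For (c), let $a$ be the least positive eigenvalue and take $R$ with $\varepsilon(R)\le a/2$. For a run in $B_R$,
$$\tfrac a2\|x_k\|^2-(a+\nu)v_k^2\le2f(x_k)\le2f(x_0)\le(\|H\|+a)\|x_0\|^2.$$
Hence $\|x_k\|\le C\max\{\|x_0\|,|v_k|\}$, with $C$ depending only on $H$. Decrease $R$ so that $C\varepsilon(R)\le\nu/4$, and suppose that
$$v_0>(4C/\nu)\,\varepsilon(C\|x_0\|)\,\|x_0\|.$$
Let $v_k\ge v_0$. If $v_k\ge\|x_0\|$, then $\|g_k-Hx_k\|\le\varepsilon(R)Cv_k\le\nu v_k/4$. Otherwise $\|x_k\|\le C\|x_0\|$, and $\|g_k-Hx_k\|<\nu v_0/4$. So (2.5) holds, and $x_0\notin W_R$. □

*Remark 2.4.* The proof applies to every monotone method of the form (2.2) with $d_0=-g_0$, $\beta_{k+1}\ge0$ and $0\le t_k\le2$. Taking $t_k=1$ covers steepest descent and the Fletcher–Reeves, PRP+ and HS+ methods with arbitrary positive steps that decrease $f$. The attraction found below is therefore due to the third term. The proof also covers (2.1) with any monotone line search, provided that we restart in addition whenever $\omega_k<1/2$. This test preserves $g_k^Td_k=-\|g_k\|^2$.

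For the converse we use the rescaled functions $f_r(x)=r^{-2}f(rx)$. A run on $f$ from $rx$ is $r$ times a run on $f_r$ from $x$, with the same step lengths. As $r\to0$, $f_r$ tends to $\frac12x^THx$ in $C^1$ on bounded sets.

**Theorem 2.5.** *Let $0<c<1$ and $1/2<\sigma<1$. Let Assumption 2.1 hold with $n=2$, and suppose that the second eigenvalue $a$ of $H$ is positive and satisfies*
$$\kappa:=\frac\nu a\ge\frac4{(1-c)(2\sigma-1)}. \tag{2.6}$$
*Then there is a nonempty open cone such that, from every sufficiently small $x_0$ in it, method (2.1) has a run with strong Wolfe steps for which $\|x_1\|=O(\|x_0\|)$ and $x_2=0$.*

*Proof.* Multiplying $f$ by a positive constant does not change the possible iterates, so we may assume that $1/a-1/\nu=2$. With $N=a\nu$, the Cayley–Hamilton theorem and (2.6) give
$$H^2=N(I-2H),\qquad N+1=\frac{(\kappa+1)^2}{4\kappa}>\frac\kappa4,\qquad a=\frac{\kappa-1}{2\kappa}>1-\sigma. \tag{2.7}$$

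*Step 1. The quadratic case.* Let $f=\frac12x^THx$ and $h=g_0^THg_0/\|g_0\|^2$. Consider the open cone of points $x_0$ for which
$$1-\sigma<h<a,\qquad (1-c)(N+1)(1-2h)>1. \tag{2.8}$$
By (2.6) and (2.7), every $h$ slightly above $1-\sigma$ qualifies, so the cone is nonempty. It contains no eigenvector of $H$.

A first step of length $\alpha$ has $\omega_0=\alpha h$. Since $\|Hg_0\|^2=N(1-2h)\|g_0\|^2$, we get $1+\beta_1^{\rm HS}=\alpha N(1-2h)/h$. The three-term direction is $-(1+\beta_1^{\rm HS})g_0+t_0\alpha Hg_0$. Substituting $Hg_0=N(x_0-2g_0)$ and $x_0=x_1+\alpha g_0$ gives
$$d_1=-\frac Nh\Big[(1-2\alpha h)\,x_1+2(\alpha-1)(1-\alpha h)\,g_0\Big]. \tag{2.9}$$

Take $\alpha=1$. Since $1-\sigma<\omega_0<1/2$, conditions (1.2) and (1.4) hold strictly. Moreover, by (2.8),
$$\|g_1\|^2=(N+1)(1-2h)\|g_0\|^2,\qquad g_1^Ty_0=\|g_1\|^2-(1-h)\|g_0\|^2>c\|g_1\|^2.$$
So there is no restart, and $d_1=-\gamma x_1$ with $\gamma=N(1-2h)/h>2$. The exact step $\alpha_1=1/\gamma$ is a strong Wolfe step and gives $x_2=0$.

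*Step 2. The general case.* Fix a nontrivial closed arc $\Gamma$ of unit vectors in the cone (2.8). For the quadratic, with $x_0\in\Gamma$ and $\alpha=1$, we have the strict inequalities of Step 1 for the first step and the restart test. We also have
$$f(x_1)>\delta g_1^Tx_1>0, \tag{2.10}$$
because $2f(x_1)=g_1^Tx_1=\|g_1\|^2/\gamma$.

These inequalities persist for $|\alpha-1|\le\eta$ if $\eta$ is small. By (2.9), $\det(x_1,d_1)$ has opposite nonzero signs at $\alpha=1\pm\eta$. By compactness, all of this remains true for $f_r$ when $r$ is small.

The intermediate value theorem now gives a strong Wolfe step $\alpha_0$ for which $d_1$ is a multiple of $x_1$. The multiple is negative, since $g_1^Td_1<0<g_1^Tx_1$. The step from $x_1$ to $0$ satisfies (1.2) by (2.10), and (1.4) because the gradient vanishes at $0$. Rescaling proves the theorem for the cone over the interior of $\Gamma$. □

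On the normalized quadratic of Step 1, these steps are the natural ones. A line search that tries $\alpha=1$, and uses quadratic interpolation when the trial fails, accepts its first trial. It rejects the second because $\gamma>2$, and it then lands on the saddle point.

Under the hypotheses of Theorem 2.5, $W_r$ contains a fixed fraction of $B_r$ for small $r$. Together with Theorem 2.3, this gives the threshold.

**Corollary 2.6.** *Let $0<c<1$. For method (2.1) with Wolfe steps, or with strong Wolfe steps, every strict saddle point of every $C^2$ function is repelling if and only if $\sigma\le1/2$.*

We turn to the Armijo line search, which leaves no freedom in the choice of steps. Call a symmetric matrix $H_0$ *trapping* if there are a neighborhood $\mathcal U$ of $H_0$, a nonempty open cone $\mathcal C$, and constants $K$ and $\mu<1$ with the following property. For every $C^2$ function with $g(0)=0$ and $\nabla^2f(0)\in\mathcal U$, and every sufficiently small $x_0\in\mathcal C$, method (2.1) with the Armijo line search satisfies
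$$\|x_k\|\le K\mu^k\|x_0\|\quad\text{for all }k.$$

On a quadratic with Hessian $A$, (2.2) gives $g_k=P_k(A)g_0$ and $d_k=-Q_k(A)g_0$, where $P_0=Q_0=1$ and
$$P_{k+1}(\lambda)=P_k(\lambda)-\alpha_k\lambda Q_k(\lambda),\qquad Q_{k+1}(\lambda)=P_k(\lambda)+(\beta_{k+1}-t_k\alpha_k\lambda)Q_k(\lambda). \tag{2.11}$$
The coefficients depend on $g_0$. When some $t_k$ is negative, the residual polynomial can have a negative root, so that it damps directions of negative curvature.

The next lemma turns this into attraction by means of a return map normalized by scaling. That device is standard; see [13] for a recent use with BFGS.

**Lemma 2.7.** *Let $A=\operatorname{diag}(a,b)$ with $a,b>0$, let $J\subset(0,\infty)$ be a compact interval, and let $\lambda_3,\dots,\lambda_n$ be nonzero. Apply (2.1) with the Armijo line search to $\frac12x^TAx$, with $g_0=(1,w)$. Suppose that the following hold for every $w\in J$.*

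(a) *The line search tests for $k=0,1,2$ and the restart tests for $k=1,2,3$ are decided by strict inequalities, and there is a restart at $k=3$.*

(b) *$0<P_3(a)<1$, and $w|P_3(b)|/P_3(a)$ lies in the interior of $J$.*

(c) *$|P_3(\lambda_i)|<P_3(a)$ for $i=3,\dots,n$.*

*Then $H_0=\operatorname{diag}(a,b,\lambda_3,\dots,\lambda_n)$ is trapping. If also $|1-\omega_k|<\sigma$ for $k=0,1,2$ and $w\in J$, then $\mathcal U$ and $\mathcal C$ can be chosen so that all steps of the trapped runs satisfy (1.4).*

*Proof.* Let $q=\frac12x^TH_0x$, and define the compact set
$$\Sigma=\{x:\ H_0x=(1,w,z),\ |w|\in J,\ \|z\|\le\epsilon\}.$$
For $z=0$, the run on $q$ is the planar run, in which the sign of $w$ plays no role and $d_k^Ty_k>0$.

Take $\epsilon>0$ small. By (a) and compactness, the tests have the same strict outcomes on all of $\Sigma$, the coefficients of $P_3$ vary continuously, and (b) and (c) persist. Since $H_0x_3=P_3(H_0)H_0x_0$, there is $p_0<1$ such that every $x_0\in\Sigma$ leads to
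$$H_0x_3=p\,(1,w^+,z^+),\qquad 0<p<p_0,\quad |w^+|\in\operatorname{int}J,\quad\|z^+\|<\epsilon. \tag{2.12}$$

This is an open condition on $x_3$. The three iterations use a bounded number of function and gradient values, at points of a bounded set. Hence the outcomes of the tests and (2.12) persist for every function that is sufficiently $C^1$-close to $q$ on a large ball. The strict form of (1.4) persists too, when it is assumed.

Normalize $f(0)=0$. If $\nabla^2f(0)$ is close enough to $H_0$, then $f_r$ is such a function for all small $r$. A run on $f$ that starts in $r\Sigma$ therefore restarts three iterations later in $r'\Sigma$, with $0<r'<p_0r$. The intermediate iterates are $O(r)$. Induction proves the claim, with $\mu=p_0^{1/3}$ and with $\mathcal C$ the cone over the relative interior of $\Sigma$. □

**Theorem 2.8.** *Let $0<c<1$, $0<\delta<1/2$, $0<\rho\le1/2$ and $\bar\alpha>0$. For every $n\ge3$ and $1\le m\le n-2$, there is a nonsingular trapping matrix of order $n$ with exactly $m$ negative eigenvalues.*

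*Proof.* Replacing $f$ by $\bar\alpha f$, we may take $\bar\alpha=1$. On a quadratic, $\omega_k$ is proportional to the trial step. So the Armijo search selects $\alpha_k=1$ with a strict test if $\omega_k<\bar\omega$. It selects $\alpha_k=\rho^j$, $j\ge1$, with strict tests if $\rho\bar\omega<\omega_k<\bar\omega$. Note that $\rho\bar\omega<1<\bar\omega$.

*Step 1. A periodic orbit for $a=0$.* The recursion $g_{k+1}=g_k+\alpha_kAd_k$ makes sense for $A=\operatorname{diag}(0,b)$, and then $g_k=(1,u_k)$. Choose an integer $l$ and $U>0$ with
$$U^2(1+U^2)=\rho^{-l},\qquad \tau:=\frac{U^2}{1+U^2}>\max\{c,\rho\bar\omega\}.$$
For a large integer $i$, put $\zeta=\rho^i$ and $\eta=\rho^{3i-l}$, and let $1/\zeta\le b\le1/\zeta+1$. For the moment, prescribe the steps $1,\eta,\zeta$, with a three-term direction at $k=1$ and restarts at $k=2,3$.

Let $u_0=V/(b-1)$ with $V>0$. Then $u_1=-V$ and $\omega_0=bu_0^2/(1+u_0^2)$. In the second component of $d_1$, the first two terms of (2.1) cancel. What remains is
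$$\xi=(1-1/\omega_0)\,bu_0=V-(b-1)/V.$$
Hence $u_2=-V+\eta b\xi$ and $u_3=(1-\zeta b)u_2=F(V)/(b-1)$, where
$$F(V)=(b-1)(\zeta b-1)\Big[(1-\eta b)V+\frac{\eta b(b-1)}V\Big].$$

At $b=1/\zeta$ we have $F(U)=0$. At $b=1/\zeta+1$ the factor in front equals $1$, and $F(U)>U$ for large $i$. Choose $b$ in between so that $F(U)=U$. For large $i$ we then have $F(V)=C_1V+C_2/V$ with $C_1,C_2>0$ and $C_1+C_2/U^2=1$. Therefore
$$|F'(U)|=|C_1-C_2/U^2|<1.$$

*Step 2. The method makes the prescribed choices.* Take $V=U$ and let $i\to\infty$. Then $\zeta b\to1$, $\eta b^3\to\rho^{-l}$, $u_0=u_3\to0$ and $u_2\to-U$. Consequently
$$\omega_0\to0,\qquad\omega_1=\frac{\eta b\xi^2}{1+U^2}\to1,\qquad\omega_2=\frac{\zeta bu_2^2}{1+u_2^2}\to\tau.$$
The ratios $g_k^Ty_{k-1}/\|g_k\|^2=u_k(u_k-u_{k-1})/(1+u_k^2)$ tend to $\tau,0,0$ for $k=1,2,3$. Fix $i$ large. Then all tests have the prescribed outcomes strictly, and $\omega_0<1/2$.

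*Step 3. Perturbation.* With these outcomes fixed, the return map $w\mapsto wP_3(b)/P_3(a)$ is smooth in $(a,w)$ near the orbit. By the implicit function theorem, for small $a>0$ it has a fixed point $w_*>0$ with derivative of modulus less than $1$. The strict inequalities of Step 2 still hold there.

At $w_*$ we have $x_3=P_3(a)x_0$, with $P_3(a)$ close to $1$. Since $A$ is now positive definite and the objective decreases, $0<P_3(a)<1$. By (2.11),
$$P_3(\lambda)=(1-\zeta\lambda)\big[1-(1+\eta+\eta\beta_1)\lambda+\eta t_0\lambda^2\big].$$
Here $t_0=2-1/\omega_0<0$, so $P_3$ has a negative root. It also has the positive root $1/\zeta$. Let $m$ of the numbers $\lambda_3,\dots,\lambda_n$ equal the negative root, and let the others equal $1/\zeta$. Lemma 2.7 applies on a small interval $J$ centered at $w_*$. □

In particular, Theorem 2.8 applies to the quartic $\frac12x^TH_0x+\|x\|^4$, which satisfies the standing assumptions of [3]. The trapping matrices form an open set, and changing $\bar\alpha$ amounts to rescaling $f$. So a generic choice of the initial step, which suffices for the gradient method in [9], does not help here.

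## 3. A Numerical Example

The matrices of Theorem 2.8 are badly conditioned when $c$ is small, but the phenomenon does not depend on this. The next result includes $c=10^{-8}$, the value used in [3], together with the usual values $\delta=0.1$ and $\sigma=0.9$ of [14]. The line search is plain backtracking, and we make no claim about the line search code of [14].

**Theorem 3.1.** *Let $\bar\alpha=1$, $\rho=1/2$, $0<\delta\le1/4$ and $0<c\le0.05$. Then*
$$H_0=\operatorname{diag}(0.1,\ 4,\ -1.92)$$
*is trapping. The neighborhood and the cone can be chosen so that every step satisfies the strong Wolfe conditions with $\sigma=0.9$.*

*Proof.* We apply Lemma 2.7 with $a=0.1$, $b=4$ and
$$X:=40w^2\in[0.69^2,\,0.78^2].$$
All estimates refer to this interval. Prescribe the steps $1,\frac1{16},1$ and three-term directions at $k=1,2$. Step 3 confirms these choices.

*Step 1. The residual polynomial.* Put
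$$\Delta=144+184408X-31639X^2+1600X^3,\qquad D=1280(18+5X)(1+X)^2.$$
Substitution in (2.3) and (2.11) gives
$$\omega_0=\frac{4(1+X)}{40+X},\qquad Q_1(\lambda)=\frac{0.1+4X+(8-1.75X)\lambda}{1+X},\qquad\omega_1=\frac\Delta D,$$
$$\beta_2=\frac{-143.1+62167.65X+6364.25625X^2-1200X^3}\Delta,$$
$$P_3(\lambda)=(1-\lambda)^2-\lambda Q_1(\lambda)\Big(\beta_2+\frac{1-t_1\lambda}{16}\Big).$$
Let $M=(1+X)\Delta>0$. With coefficients rounded to the nearest integer,
$$\begin{aligned}
S_1&:=MP_3(0.1)\approx116+143030X+95861X^2-26149X^3+1709X^4,\\
S_2&:=-MP_3(4)\approx711825-2419800X+2434725X^2-118165X^3-10800X^4,\\
S_3&:=MP_3(-1.92)\approx85151-1738270X+3100326X^2-318732X^3-7328X^4.
\end{aligned}$$
Rounding changes each value by less than $2$, and the estimates below allow for it.

*Step 2. Conditions* (b) *and* (c). We have
$$S_1-0.7M\ge X(13840-11080X-5130X^2)>0,$$
$$0.75M-S_1\ge-9-4620X+18700X^2>0.$$
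Hence $0.7<P_3(0.1)<0.75$.

Next, $S_3'>8\cdot10^5$ and $|0.7M'|<3\cdot10^5$, so both functions $S_3\pm0.7M$ increase. At the left endpoint $S_3+0.7M>9000$, and at the right endpoint $S_3-0.7M<-11000$. Hence $|P_3(-1.92)|<0.7$, which proves (c).

Put $T=S_1/\sqrt X$. To finish (b), it suffices to show that
$$0.69<S_2/T<0.78. \tag{3.1}$$
We have $S_2''>4\cdot10^6$ and
$$4X^{5/2}T''<350-X(143000-288000X+355000X^2)<0.$$
Thus $S_2-0.78T$ is convex. It is below $-200$ at both endpoints, which gives the upper bound in (3.1).

The function $S_2-0.69T$ has second derivative above $4\cdot10^6$. At $X=0.74^2$ its value exceeds $370$, and its derivative has modulus below $11000$. Its minimum therefore exceeds $370-11000^2/(8\cdot10^6)>0$, which gives the lower bound.

*Step 3. Condition* (a) *and the Wolfe conditions.* In the first iteration,
$$0.14<\omega_0<0.16,\qquad\frac{g_1^Ty_0}{\|g_1\|^2}=\frac{0.3X-0.09}{0.81+0.225X}>0.05.$$
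So the unit step is accepted, and there is no restart at $k=1$.

In the second iteration, $\Delta-1.3D$ is concave and positive at both endpoints, and
$$1.5D-\Delta=34416-105688X+85399X^2+8000X^3>0,$$
because the quadratic part has negative discriminant. Thus $1.3<\omega_1<1.5$. Since $1.5\le\bar\omega<2$, backtracking selects $1/16$. The formula $P_2=1-\lambda-\lambda Q_1/16$ gives
$$0.887<P_2(0.1)<0.889,\qquad-8.2<P_2(4)<-7.7.$$
It follows that $1.49<\|g_2\|^2<1.82$ and $g_2^Ty_1>0.4$. So there is no restart at $k=2$.

In the third iteration, Step 2 gives $-0.85<P_3(4)<-0.6$. Therefore
$$d_2^Ty_2=10\big(P_3(0.1)-P_2(0.1)\big)^2+\frac X{160}\big(P_3(4)-P_2(4)\big)^2\in(0.32,\,0.58).$$
Hence $0.17<\omega_2<0.4$, and the unit step is accepted. Each component of $g_3$ has the same sign as the corresponding component of $g_2$ and a smaller modulus. So $g_3^Ty_2<0$, and the method restarts at $k=3$.

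All tests are strict, and $|1-\omega_k|<0.9$ for $k=0,1,2$. Lemma 2.7 completes the proof. □

For instance, take $f(u,v,z)=0.05u^2+2v^2-0.96z^2$ and $x_0=(10,\,0.03,\,z_0)$. For all sufficiently small $|z_0|$, the method converges linearly to the saddle point. The residual polynomial of each block of three iterations shrinks the component along the direction of negative curvature by a factor below $0.7$. By Theorem 2.3(a) and Remark 2.4, when $z_0\ne0$ this convergence is impossible for Wolfe steps with $\sigma\le1/2$, and for every two-term conjugate gradient method with nonnegative parameter and positive steps.
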